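# Decomposable Arrangements in Scale-Invariant Gaussian Scenes

Claude

*Autonomous unpublished manuscript*

## Abstract

Fleuret and Geman call a conjunction of binary tests *ρ-decomposable* if it can be halved repeatedly, down to single tests, with correlation at least ρ between the halves at every step. We ask how large such an arrangement can be in a scene with no object in it. The scene is a log-correlated Gaussian field on $d$ pixels, the usual scale-invariant Gaussian model of natural images, and the tests are the signs of the pixels. For every fixed $\rho\in(0,1)$, the largest ρ-decomposable arrangement has size $d^{\gamma/(1+\gamma)+o(1)}$, where $\gamma=\log_2(1/\rho)$. With probability tending to one, the scene contains one of this size. The proof rests on a sharp inequality for halving the constraints of a Gaussian orthant. By contrast, the size stays bounded in the Gaussian free field for local tests of intensity differences whose probabilities are bounded away from 0 and 1.

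## 1 Introduction

Our aim is to measure how much decomposable structure is produced by scale invariance alone. In graded learning [10], [11], an object class is represented by conjunctions of tests, called arrangements, which split recursively into correlated halves. A ρ-decomposable arrangement of size $k$ has probability at least of order $k^{-\gamma}$, with $\gamma=\log_2(1/\rho)$. Background probabilities are expected to decay exponentially in $k$. On this view, large decomposable arrangements are a mark of objects.

We apply the definition to the law of a scene without objects, a log-correlated Gaussian field on $d$ pixels. There is one test per pixel, which reports its sign. The largest ρ-decomposable arrangement turns out to have size
$$d^{\,\gamma/(1+\gamma)+o(1)}.$$
This is our main result. For the value $\rho=.1$ used in [10], the exponent is about $.77$.

The extremal arrangements attain the likelihood bound of [10] up to a factor $d^{o(1)}$. They cannot be assembled from compact parts: at each intermediate polynomial size, nearly all cells of their decompositions are sparse and widely spread.

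The upper bound comes from finding the largest probability that a set of pixels of a given size can have. The lower bound is harder, because decomposability constrains a ratio of two very small probabilities at *every* split. We control this ratio directly. For any centered Gaussian family whose correlations are at least $1/(1+g)$, with $g\ge1$, the constraints of the positive orthant can be split evenly so that the halves have average probability at most $2^g$ times that of the whole. The factor $2^g$ is optimal. A version for blocks of tests handles the large cells, and a separate construction handles the small ones.

We also show that, in the Gaussian free field, tests such as the edge fragments of [10] do have exponential decay. In that model, it is photometric invariance that makes large arrangements exponentially rare.

## 2 Scale-Invariant Backgrounds

Natural images have power spectra close to $|f|^{-2}$ [9], [16]. A planar Gaussian field with this spectrum has logarithmic covariance, and the standard lattice example is the Gaussian free field.

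The probability that such a field is positive on a region has been studied under the name of entropic repulsion. The leading order for a macroscopic region is due to Bolthausen, Deuschel and Giacomin [1], and finer asymptotics appear in [8] and [18]. Daviaud [4] showed that the largest square on which the field is positive has $d^{1/2+o(1)}$ pixels. Stationary fields with a spectral singularity are treated in [7], and equicorrelated vectors in [13] and [15].

Our upper bound uses the multiscale picture of [1] and [4], adapted to arbitrary sets of pixels. The estimates for fields in those papers concern solid regions and carry unbounded multiplicative errors, so they do not decide whether a given split has correlation at least ρ. We know of no earlier determination of the maximal size of a decomposable arrangement in an image model.

Several standard devices enter the lower bound. These are the Margulis–Russo formula for random thinning, random halving along a matching, Derrida's generalized random energy model [5], and Berman's normal comparison method [12].

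## 3 Statistical Framework

### 3.1 Scenes and Tests

Let $R=\{1,\dots,L\}^2$ and $d=L^2$. Distances are in the supremum norm. A *scene* is a centered Gaussian vector $(h_x)_{x\in R}$ with unit variances and correlations satisfying
$$c_{xy}=1-\frac{\log|x-y|}{\log L}+o(1)\qquad(x\ne y),\tag{1}$$
uniformly as $L\to\infty$. Nothing else is assumed. For example, (1) holds for the normalized free field on the middle ninth of a $3L\times3L$ square with zero boundary values [4, Lemma 2.1].

The elementary tests are $X_x=1_{\{h_x>0\}}$, and a test *fails* if it equals $0$. An *arrangement* is a set $A\subset R$. We write
$$X_A=\prod_{x\in A}X_x,\qquad p(A)=P(X_A=1).$$

### 3.2 Decomposable Arrangements

A partition $A=B\cup C$ is an *even split* if $\big||B|-|C|\big|\le1$. Let $\rho(U,V)$ denote the correlation coefficient.

**Definition** [10]**:** *An arrangement is ρ-decomposable (a ρda) if it is a single test, or if it has an even split into two ρda's $B,C$ with $\rho(X_B,X_C)\ge\rho$.*

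The sets met in the recursion are the *cells* of the decomposition.

Put $s=\sqrt{p(B)p(C)}$. Then
$$\frac{p(B\cup C)}{s}-s\ \le\ \rho(X_B,X_C)\ \le\ \frac{p(B\cup C)}{s},\tag{2}$$
where the left inequality is asserted only when its left side is nonnegative. It follows by bounding the product of the standard deviations by $s$. For the right inequality, let $p_{ab}=P(X_B=a,X_C=b)$. The covariance equals $p_{11}p_{00}-p_{10}p_{01}$, and $p_{00}\le\sqrt{(1-p(B))(1-p(C))}$.

By (2) and induction, every ρda satisfies
$$p(A)\ \ge\ \tfrac12\,\rho^{\lceil\log_2|A|\rceil}\ \ge\ \tfrac{\rho}{2}\,|A|^{-\gamma}.\tag{3}$$
Up to the factor ρ, this is the theorem of [10].

### 3.3 Gaussian Inequalities

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $\Psi=1-\Phi$. The hazard rate $\varphi(y)/\Psi(y)$ is increasing and lies between $y$ and $1+|y|$. All Gaussian vectors below are centered. We use four classical facts.

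**(G1) Slepian's inequality** [17]. For unit variances, the probability that all coordinates are positive does not decrease when correlations are increased.

Compare in particular with $(\xi-\sqrt g\,Z_x)/\sqrt{1+g}$, where $\xi$ and the $Z_x$ are independent standard normals. If all correlations in $A$ are at least $1/(1+g)$, this gives
$$p(A)\ge\Psi(t\sqrt g)\,\Phi(t)^{|A|}\quad\text{for every }t.\tag{4}$$
If instead they are all at most $1-\eta$, then $p(A)\to0$ as $|A|\to\infty$, at a rate depending only on $\eta>0$.

**(G2) Isoperimetry** [2]. Let $(Y_z)$ be Gaussian with variances at most one, and let $F(a)=P(Y_z>t_z+a\text{ for all }z)$. If $F(a)=\Psi(y)$, then for $b\ge0$,
$$F(a+b)\le\Psi(y+b)\le e^{-by}F(a).$$
Thus, for fixed $b>0$, $F(a)=o(1)$ implies $F(a+b)\le o(1)F(a)$.

**(G3) Log-concavity** [14]. The maximum of a Gaussian vector has a log-concave distribution function.

**(G4) Normal comparison** [12, Section 4.2]. If $W_1,\dots,W_k$ are jointly Gaussian with unit variances and correlations $0\le r_{ab}\le1-\alpha$, then
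$$\big|P(\max_a W_a\le t)-\Phi(t)^k\big|\le K_\alpha\sum_{a<b}r_{ab}\,e^{-t^2/(1+r_{ab})}.$$

## 4 The Largest Arrangements

### 4.1 A Size Law

Fix $\rho\in(0,1)$ and set
$$\gamma=\log_2(1/\rho),\qquad \kappa^*=\frac{\gamma}{1+\gamma}.$$
As in [10], let $Z_{k,\rho}$ count the ρda's of size $k$ that are present in the scene, that is, those with $X_A=1$.

**THEOREM 1:** *Assume (1), and let $\varepsilon>0$.*

*(i) For large $L$, no ρda has more than $d^{\kappa^*+\varepsilon}$ elements.*

*(ii) There are integers $k=k(L)\ge d^{\kappa^*-\varepsilon}$ such that $P(Z_{k,\rho}\ge1)\to1$.*

We prove (i) in this section and (ii) in Sections 5–7.

### 4.2 A Likelihood Bound

The next result says that a square is, to leading order, the most likely arrangement of its size. Thinning it raises its probability at least at a fixed polynomial rate.

**THEOREM 2:** *Assume (1), and fix $0<\kappa<1$ and $\lambda>0$. The following hold uniformly in $A$.*

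*(a) If $|A|\ge d^\kappa$, then $p(A)\le d^{-\kappa^2/(1-\kappa)+o(1)}$.*

*(b) If $|A|\le d^\lambda$ and $A$ has diameter at most $L^\kappa$, then $p(A)\ge d^{-\lambda\kappa/(1-\kappa)-o(1)}$.*

**Proof:** For (b), apply (4) with any fixed $g>\kappa/(1-\kappa)$ and $t=\sqrt{2\lambda\log d}$. Then $\Phi(t)^{|A|}\ge\frac12$ and $\Psi(t\sqrt g)=d^{-g\lambda-o(1)}$.

For (a), we first note that, for positive integers $n,s$, any set of at least $8ns^2$ pixels contains $n$ subsets of at least $s^2$ pixels each, at mutual distances greater than $s$. To see this, tile the plane by $s\times s$ squares and sort the tiles into four classes by the parities of their coordinates. One class holds at least $2ns^2$ points of the set. Gather its tiles into groups, closing a group as soon as it holds at least $s^2$ points. Each group uses fewer than $2s^2$ points, so at least $n$ groups are completed.

Fix a large integer $q$ and put
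$$\ell=\lfloor\kappa q\rfloor-2,\qquad \tau=\ell/q,\qquad b=\lfloor L^{1/q}\rfloor,\qquad n=\lfloor b^2/8\rfloor.$$
Since $|A|\ge b^{2(\ell+2)}$, we can apply the observation recursively with $s=b^{\ell+1},\dots,b^2$. Keep one point of each final subset. These points are the leaves of an $n$-ary tree of depth $\ell$. Two leaves whose last common ancestor has height $i$ are more than $b^{i+1}$ apart. For large $L$, their correlation is therefore at most $1-i/q$.

By (G1), we may replace $h$ on the leaves by
$$h'_x=\sqrt{1-\tau}\,\xi-q^{-1/2}\sum_e Z_e,$$
where $e$ runs over the edges from the root to $x$, and $\xi$ and the $Z_e$ are independent standard normals.

Descend from the root, always taking the edge with the largest $Z_e$. Fix $0<\beta<1$ and let $u=\sqrt{2\beta\log n}$. All the chosen values exceed $u$, except with probability at most $\ell\,\Phi(u)^n\le\exp(-n^{1-\beta-o(1)})$. When they do, positivity at the leaf reached requires $\xi>\ell u/\sqrt{q(1-\tau)}$. Since $n=d^{1/q+o(1)}$, we obtain
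$$p(A)\le d^{-\beta\tau^2/(1-\tau)+o(1)}.$$
Let $\beta\to1$ and $q\to\infty$. ∎

**Proof of Theorem 1(i):** Let $\kappa^*<\kappa<1$. A ρda of size at least $d^\kappa$ has a cell of size between $d^\kappa$ and $2d^\kappa$. By (3), this cell has probability at least $d^{-\gamma\kappa-o(1)}$. Since $\gamma<\kappa/(1-\kappa)$, this contradicts Theorem 2(a) for large $L$. ∎

### 4.3 The Shape of the Cells

A compact set of $d^\lambda$ pixels has diameter about $L^\lambda$. The cells of an extremal arrangement are much wider.

**COROLLARY:** *Assume (1). Let $A$ be a ρda of size $d^{\kappa^*+o(1)}$, with any ρ-decomposition. Fix $\lambda,\kappa\in(0,\kappa^*)$. The cells at depth $\ell=\lfloor(\kappa^*-\lambda)\log_2d\rfloor$ have size $d^{\lambda+o(1)}$, and all but a vanishing fraction of them have diameter greater than $L^\kappa$.*

**Proof:** The size follows from the evenness of the splits. Iterating (2) shows that $p(A)$ is at least $\rho^\ell$ times the geometric mean of $p(B)$ over these cells $B$. Theorem 2(a) gives $p(A)\le d^{-\gamma\kappa^*+o(1)}$. Hence the average of $\log_dp(B)$ is at most $-\gamma\lambda+o(1)$.

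By (3), every term of this average is at least $-\gamma\lambda-o(1)$. By Theorem 2(b), a cell of diameter at most $L^\kappa$ exceeds that value by a positive constant. Such cells must therefore form a vanishing fraction. ∎

## 5 Splitting Large Arrangements

In this section $h$ is any Gaussian vector with unit variances; (1) is not assumed.

### 5.1 Single Tests

We compare the probability of exactly one failure with that of none. Fix $x$ and write $h_z=c_{xz}h_x+h_z^\perp$, where $h^\perp$ is independent of $h_x$. For a set $T$ not containing $x$, let
$$f_{x,T}(w)=P\big(h_z^\perp>(1-c_{xz})w\text{ for all }z\in T\big).$$
This is the probability that $h>w$ on $T$, given $h_x=w$. Classifying a positive configuration by its smallest coordinate gives
$$p(S)\ \ge\ \sum_{x\in S}\int_0^\infty\varphi(w)\,f_{x,S\setminus\{x\}}(w)\,dw.\tag{5}$$

Now suppose that $c_{xz}\ge1/(1+g)$ on $T$, or equivalently $g\,c_{xz}\ge1-c_{xz}$. Given $h_x=-gw$ with $w\ge0$, the event $h_z>0$ reads $h_z^\perp>g\,c_{xz}w$, and so implies $h_z^\perp>(1-c_{xz})w$. Therefore
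$$P(h_x\le0,\ h>0\text{ on }T)\ \le\ g\int_0^\infty\varphi(gw)\,f_{x,T}(w)\,dw.\tag{6}$$

**THEOREM 3:** *Let $g\ge1$ and $|A|\ge2$, and suppose all correlations in $A$ are at least $1/(1+g)$. Then $A$ has an even split $B\cup C$ with*
$$p(A)\ \ge\ 2^{-g}\,\frac{p(B)+p(C)}2 .$$
*The constant $2^{-g}$ cannot be improved.*

**Proof:** Since $\varphi(gw)\le\varphi(w)$, (5) and (6) show that for every $S\subset A$,
$$P(\text{exactly one test of }S\text{ fails})\le g\,p(S).$$
Retain each test of $A$ independently with probability $\tau$, and let $Q(\tau)$ be the probability that no retained test fails. If $\nu$ is the number of failures in $A$, then $Q(\tau)=E(1-\tau)^\nu$. Consequently
$$-\tau Q'(\tau)=E\big[\nu\tau(1-\tau)^{\nu-1}\big]$$
is the probability that exactly one retained test fails. Conditioning on the retained set gives $-\tau Q'\le gQ$. So $\tau^gQ(\tau)$ is nondecreasing, and $Q(\frac12)\le2^gp(A)$.

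Match the tests in pairs in any way. Independently for each pair, send a random member to $B$ and the other to $C$. Assign a leftover test by a coin toss. Given $h$, the chance that $B$ receives no failure is either $0$ or $2^{-\nu}$. Thus $E\,p(B)=E\,p(C)\le Q(\frac12)$, and some split has the stated property.

When all correlations equal $1/(1+g)$ and $|A|=2^{j+1}$, the ratio $p(A)/p(B)$ tends to $2^{-g}$. This is the constant case of Lemma 2 below. ∎

Theorem 3 does not yet give decomposability. It requires $g\ge1$, and the lower bound in (2) loses the term $s$, which matters for small cells. The second difficulty is real. For $\rho=\frac12$ we have $\kappa^*=\frac12$, but the signs of two pixels at distance $L^{1/2}$ have correlation tending to $\frac13$. Small cells must therefore be more tightly grouped than large ones, and we need to split large arrangements without breaking these groups.

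### 5.2 Blocks of Tests

**LEMMA 1:** *Fix $g>0$, $\eta>0$, an integer $m\ge1$, and $0<\rho<2^{-g}$. There is $n_0$ with the following property. Let $A$ be a union of $n\ge n_0$ disjoint blocks of size $m$, with $n$ even and the blocks matched in pairs. Suppose that, for distinct $x,y,z\in A$,*
$$\frac1{1+g}\le c_{xy}\le1-\eta,\qquad c_{yz}-c_{xy}c_{xz}\ge\eta.\tag{7}$$
*Then $A=B\cup C$, where each of $B,C$ consists of one block from every pair and $\rho(X_B,X_C)\ge\rho$.*

**Proof:** Call a block *bad* if it contains a failure. Let $S$ be a union of some of the blocks. We claim that, as their number tends to infinity,
$$P(\text{exactly one block of }S\text{ is bad})\le(g+o(1))\,p(S).\tag{8}$$
All error terms are uniform over families satisfying (7).

Fix $a\in(0,1]$. Let $x\in S$ lie in the block $D$, and put $T=S\setminus D$ and $f=f_{x,T}$. If $h_x>0$ and $h^\perp>0$ on $T$, then $h>0$ on $T$. By (G1), it follows that
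$$f(w)\le f(0)\le2p(T)=o(1)\qquad(w\ge0).$$

*Only small $w$ matter.* Since $1-c_{xz}\ge\eta$, (G2) gives $f(w+a)\le o(1)f(w)$ uniformly in $w\ge0$. As $\varphi(gw)$ is decreasing, the range $w>a$ contributes a vanishing fraction of the integral in (6). Hence
$$\int_0^\infty\varphi(gw)f(w)\,dw\le(1+o(1))\,e^{a^2/2}\int_0^a\varphi(w)f(w)\,dw.\tag{9}$$

*The rest of the block costs almost nothing.* Let $0\le w\le1$, let $O$ be the event defining $f(w)$, and take $y\in D\setminus\{x\}$. Put $Y=h_y^\perp/\sqrt{1-c_{xy}^2}$. For $z\in T$, write $h_z^\perp=b_zY+Y_z$ with $(Y_z)$ independent of $Y$. Each $Y_z$ has variance at most one, and $b_z\ge\eta$ by (7).

The function $e(u)=P(O\mid Y=u)$ is thus nondecreasing, so $\Psi(2)e(2)\le f(w)=o(1)$. By (G2),
$$e(1)\le o(1)\,e(2)\le o(1)\,f(w).$$
The event $h_y^\perp\le(1-c_{xy})w$ forces $Y\le1$, so its intersection with $O$ has probability at most $e(1)$. Summing over the $m-1$ choices of $y$ gives
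$$f(w)\le(1+o(1))\,f_{x,S\setminus\{x\}}(w)\qquad(0\le w\le1).\tag{10}$$

Sum (6) over $x\in S$, and apply (9), (10) and (5). This bounds the left side of (8) by $(1+o(1))\,g\,e^{a^2/2}p(S)$. Since $a$ is arbitrary, (8) follows.

Now let $n\to\infty$. Retain each block of $A$ independently with probability $\tau\in[\frac12,1]$, and let $Q(\tau)$ be the probability that no retained block is bad. By Hoeffding's inequality, fewer than $n/4$ blocks are retained with probability at most $e^{-n/8}$. As in Theorem 3, (8) gives
$$-\tau Q'(\tau)\le(g+o(1))\,Q(\tau)+e^{-n/8}.$$
Choose $t$ with $\Phi(t)^m=e^{-1/16}$. By (4), $Q(\tau)\ge p(A)\ge\Psi(t\sqrt g)e^{-n/16}$, so the last term is $o(Q(\tau))$. Thus $Q(\frac12)\le2^{g+o(1)}p(A)$.

Random halving along the given matching now yields a split with
$$s=\sqrt{p(B)p(C)}\le\tfrac12\big(p(B)+p(C)\big)\le2^{g+o(1)}p(A).$$
Since $p(A)=o(1)$, also $s=o(1)$. By (2), $\rho(X_B,X_C)\ge2^{-g}-o(1)$, which exceeds ρ for large $n$. ∎

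## 6 Growing Small Arrangements

We design the blocks in an idealized tree model. Let $0=\kappa_0<\kappa_1\le\kappa_2\le\cdots<1$. The *tree of height $j$* is the Gaussian family
$$h_\omega=\sqrt{1-\kappa_j}\;\xi-\sum_{i=1}^j\sqrt{\kappa_i-\kappa_{i-1}}\;Z_{(\omega_i,\dots,\omega_j)},\qquad\omega\in\{0,1\}^j,$$
where $\xi$ and the $Z$'s are independent standard normals. Two indices which last differ in coordinate $i$ have correlation $1-\kappa_i$. They behave like pixels at distance $L^{\kappa_i}$.

Let $p_j$ be the probability that all $h_\omega$ are positive. The last coordinate splits the tree of height $j+1$ into two trees of height $j$, whose conjunctions have correlation
$$\rho_j=\frac{p_{j+1}-p_j^2}{p_j(1-p_j)}.$$
We shall let $\kappa_j$ increase slowly enough that, at each large height, the tree behaves like an equicorrelated family. Put $g_j=\kappa_j/(1-\kappa_j)$.

**LEMMA 2:** *Fix $0<\alpha\le\kappa<1$. Consider nondecreasing sequences $(\kappa_i)_{i\ge1}$ in $[\alpha,\kappa]$ with $\kappa_{i+1}-\kappa_i\le1/(i\log i)$ for $i\ge2$. Uniformly over these sequences, as $j\to\infty$,*
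$$p_j\to0\qquad\text{and}\qquad p_{j+1}/p_j=2^{-g_j}+o(1).$$

**Proof:** Write $h_\omega=\sqrt{1-\kappa_j}\,\xi-\sqrt{\kappa_j}\,W_\omega$ and $M_j=\max_\omega W_\omega$. Then
$$p_j=E\,\Psi(\sqrt{g_j}\,M_j).\tag{11}$$
The $W_\omega$ have unit variances and correlations $r_i=1-\kappa_i/\kappa_j\le1-\alpha$.

Define $t_j$ by $\Psi(t_j)=2^{-j}$. From $\Psi(t)\sim\varphi(t)/t$ we get $t_j^2\sim2j\log2$ and $t_{j+1}^2-t_j^2\to2\log2$. For fixed $v$ and $t=t_j+v/t_j$, we also get
$$\Phi(t)^{2^j}\to\exp(-e^{-v}),\qquad e^{-t^2}=O(j4^{-j}).$$
At most $2^{j+i}$ pairs of indices last differ in coordinate $i$. By (G4), $P(M_j\le t)$ therefore differs from $\Phi(t)^{2^j}$ by at most a constant times
$$\sum_{i=1}^j j\,r_i\,2^{-(j-i)+2jr_i/(1+r_i)}.$$

For $i\le\alpha j/4$, use $2r_i/(1+r_i)\le1-\alpha/2$. Each such term is at most $j2^{-\alpha j/4}$. For $i>\alpha j/4$, the bound on the increments gives
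$$jr_i\le\delta_j(j-i),\qquad\delta_j=\frac{4}{\alpha^2\log(\alpha j/4)}\to0.$$
These terms total at most $\delta_j\sum_{l\ge0}l\,2^{-l(1-2\delta_j)}=o(1)$. Thus the distribution function of $V_j=t_j(M_j-t_j)$ converges to $\exp(-e^{-v})$.

This distribution function is log-concave by (G3), and the logarithm of its limit has arbitrarily steep chords as $v\to-\infty$. Hence, for every $\Lambda$, there is $K$ such that $P(V_j\le-v)\le Ke^{-\Lambda v}$ for all $v\ge0$ and all large $j$.

Consider the ratio
$$\Psi\big(\sqrt{g_j}\,(t_j+v/t_j)\big)\big/\Psi(\sqrt{g_j}\,t_j).$$
It equals $e^{-g_jv}+o(1)$, locally uniformly in $v$. It is at most $1$ for $v\ge0$. For $v<0$ and large $j$, the bound on the hazard rate shows that it is at most $e^{(g_j+1)|v|}$. The tail estimate thus gives uniform integrability in (11). Since $e^{-V_j}$ is asymptotically standard exponential,
$$p_j=\big(\Gamma(1+g_j)+o(1)\big)\,\Psi(\sqrt{g_j}\,t_j).$$
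Finally, $g_{j+1}-g_j=o(1/j)$, so $g_{j+1}t_{j+1}^2-g_jt_j^2=2g_j\log2+o(1)$. Both assertions follow. ∎

**LEMMA 3:** *Let $0<\kappa<\kappa^*$. For every sufficiently small $\alpha>0$, there is a nondecreasing sequence with $\kappa_1=\alpha$, eventually equal to $\kappa$, for which $\rho_j>\rho$ for all $j\ge0$.*

**Proof:** First take the constant sequence $\kappa_i=\alpha\le\frac12$, and put $g=\alpha/(1-\alpha)\le1$. For all $j\ge0$ we have $p_j=E\,\Psi(\sqrt g\,M_j)$, where $M_j$ is the maximum of $2^j$ independent standard normals.

Let $\sigma(t)=\Phi^{-1}(\sqrt{\Phi(t)})>t$, so that $M_{j+1}$ has the law of $\sigma(M_j)$. Since $\Psi(\sigma(t))\ge\Psi(t)/2$, we have $t(\sigma(t)-t)\le\log2$ for $t>0$. For each $a>0$, the function $(\sigma(t)-t)(1+|t|+|\sigma(t)|)$ is therefore bounded on $[-a,\infty)$, say by $K_a$. The bound on the hazard rate gives
$$p_{j+1}\ \ge\ e^{-K_a\sqrt g}\big(p_j-\Psi(a)^{2^j}\big)\ \ge\ e^{-K_a\sqrt g}\,(1-2\Psi(a))\,p_j.$$
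The second step uses $p_j\ge2^{-2^j}$, which follows from (G1).

Also $1-\rho_j\le2(1-p_{j+1}/p_j)$, since $p_j\le\frac12$. Choosing $a$ large, we conclude that for all sufficiently small $\alpha$ the constant sequence has $\rho_j>\rho$ for every $j$. Fix such an $\alpha<\kappa$.

Since $2^{-\kappa/(1-\kappa)}>\rho$, Lemma 2 and (2) provide $j_0\ge2$ such that $\rho_j>\rho$ for all $j\ge j_0$ and all sequences allowed in Lemma 2. Set $\kappa_j=\alpha$ for $1\le j\le j_0$, and
$$\kappa_{j+1}=\min\Big\{\kappa,\ \kappa_j+\frac1{j\log j}\Big\}\qquad(j\ge j_0).$$
This sequence reaches $\kappa$ because $\sum1/(j\log j)$ diverges. For $j<j_0$, the value of $\rho_j$ is the same as for the constant sequence. ∎

## 7 Assembling the Arrangement

**Proof of Theorem 1(ii):** Choose $0<\alpha<\kappa<\kappa^*$ with $\kappa-\alpha>\kappa^*-\varepsilon$ and $\alpha$ small enough for Lemma 3. Take the sequence given there, and $J$ with $\kappa_J=\kappa$. Choose $g$ with $\kappa/(1-\kappa)<g<\gamma$, and put
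$$m=2^J,\qquad\eta=\alpha(1-\kappa)/2.$$
Let $n_0$ be a power of two for which Lemma 1 holds. None of these parameters depends on $L$.

*The block.* Put $a_i=3^i\lceil L^{\kappa_i}\rceil$ and
$$D=\Big\{\Big(\sum_{i=1}^J\omega_ia_i,\ 0\Big):\ \omega\in\{0,1\}^J\Big\}.$$
Points whose indices last differ in coordinate $i$ are at distance between $a_i/2$ and $3a_i/2$. By (1), the correlation matrix of any translate $x+D\subset R$ converges, uniformly in $x$, to that of the tree of height $J$. Orthant probabilities in a fixed dimension are continuous in the correlation matrix, so $p(x+D)\to p_J>0$.

*Many blocks are present.* Call $x$ *good* if $x+D\subset R$ and $X_{x+D}=1$. The number of good sites has mean $(p_J+o(1))d$. If $|x-x'|\ge L/\log L$, all correlations between the two translates tend to zero. This covers all but $o(d^2)$ pairs, so the variance is $o(d^2)$. With probability tending to one, there are thus at least $3\theta d$ good sites, where $\theta=p_J/4$. We work on this event.

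*Selecting blocks.* Cut the plane into tiles of side $s=2a_J$. Group them into squares of $u\times u$ tiles, where $u$ is a fixed integer with $\theta u^2\ge4n_0$. Since $s=o(L)$, the good sites have density at least $2\theta$ in some square. At least $\theta u^2$ of its tiles then have density at least $\theta$. Among these, choose $n_0$ tiles in one parity class, so that their mutual distances exceed $s$.

In each chosen tile, greedily select good sites whose blocks $x+D$ are at mutual distances at least $L^\alpha$. One selection excludes at most $9m^2L^{2\alpha}$ sites. We can therefore select $N$ sites per tile, where $N$ is the largest power of two not exceeding $\theta s^2/(9m^2L^{2\alpha})$.

Let $A$ be the union of the selected blocks. Then $X_A=1$. Its size $k=mn_0N$ is deterministic and of order $d^{\kappa-\alpha}$, so $k\ge d^{\kappa^*-\varepsilon}$ for large $L$. It remains to show that every set with this geometry is a ρda when $L$ is large.

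*The large cells.* All distances in $A$ lie between $L^\alpha$ and $O(L^\kappa)$. Hence
$$1-\kappa-o(1)\le c_{xy}\le1-\alpha+o(1).$$
The triangle inequality and (1) give $c_{yz}\ge\min(c_{xy},c_{xz})-o(1)$. It follows that
$$c_{yz}-c_{xy}c_{xz}\ \ge\ \min(c_{xy},c_{xz})\big(1-\max(c_{xy},c_{xz})\big)-o(1)\ \ge\ (1-\kappa)\alpha-o(1).$$
So (7) holds for large $L$.

Match the blocks in pairs within each tile and apply Lemma 1. This gives an even split with correlation at least ρ, in which each half has $N/2$ blocks from every tile. Repeat in each half, until every cell has exactly one block from each of the $n_0$ tiles.

*The small cells.* Points in blocks from different tiles are at distance between $a_J/2$ and $(u+1)s$, so their correlation tends to $1-\kappa$. The correlation matrix of each remaining cell therefore converges, uniformly, to that of the tree of fixed height $J+\log_2n_0$. By Lemma 3, every split of this tree has correlation strictly greater than ρ. By continuity, all these cells are ρda's for large $L$, and hence so is $A$. ∎

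## 8 Other Scenes and Other Tests

### 8.1 Other Covariances

The intermediate exponent disappears on both sides of the logarithmic case. Keep the sign tests, and replace (1) by one of the following assumptions.

Suppose first that $c_{xy}\le\psi(|x-y|)$, where $\psi$ does not depend on $L$ and vanishes at infinity. Then ρda's have bounded size. Indeed, fix $g>\gamma$. For some constant $K$, every $A$ contains $2^j\ge|A|/K$ points with mutual correlations at most $1/(1+g)$. By (G1) and Lemma 2, $p(A)\le2^{-(g+o(1))j}$. This contradicts (3) when $|A|$ is large.

Suppose instead that $1-c_{xy}\le K(|x-y|/L)^a$ for fixed $K,a>0$. Then there are ρda's of size proportional to $d$. On a square of side $\varepsilon L$, Dudley's entropy bound [6] gives $E\max_{x,y}|h_x-h_y|=O(\varepsilon^{a/2})$. For small $\varepsilon$, all nonempty subsets of the square thus have probability close to $\frac12$, and every split has correlation close to $1$.

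### 8.2 Edge Fragments

The tests of [10] use only local intensity differences, and the tests in one arrangement are required to have disjoint supports. This changes the answer completely.

Let $I$ be the free field of Section 3.1, before normalization. Its density is proportional to $e^{-\mathcal E(u)/2}$, where $\mathcal E(u)=\sum_{x\sim y}(u_x-u_y)^2$ and $u$ vanishes on the boundary.

**PROPOSITION:** *Suppose each test is a function of $I$ on a connected set of at most $m$ pixels, is unchanged by adding a constant to $I$, and has probability in $[\theta,1-\theta]$, where $\theta>0$. Then every arrangement with disjoint supports satisfies*
$$p(A)\le(1-\theta)^{|A|/(8m^2)}.$$
*In particular, the size of such a ρda is bounded in terms of $\rho,\theta,m$.*

**Proof:** We use the inequality of Chen, Dafnis and Paouris [3, Theorem 1]. If the covariance of jointly Gaussian vectors $Y_1,\dots,Y_k$ is at most $q$ times its block diagonal, as a quadratic form, then for nonnegative measurable $f_i$,
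$$E\prod_i f_i(Y_i)\le\prod_i\big(Ef_i(Y_i)^q\big)^{1/q}.$$
Take $Y_i$ to be the vector of differences of $I$ on the $i$th support $S_i$. Its linear functionals are the $\langle v_i,I\rangle$ with $v_i$ supported on $S_i$ and summing to zero.

For any $v$, $\operatorname{Var}\langle v,I\rangle=\sup_u\langle v,u\rangle^2/\mathcal E(u)$. Since $\mathcal E(u)\le8\|u\|^2$, this is at least $\|v\|^2/8$. Connectedness gives $|\langle v_i,u\rangle|\le m\|v_i\|\,\mathcal E_i(u)^{1/2}$, where $\mathcal E_i$ is the energy of the edges inside $S_i$. By Cauchy–Schwarz,
$$\operatorname{Var}\sum_i\langle v_i,I\rangle\le m^2\sum_i\|v_i\|^2\le8m^2\sum_i\operatorname{Var}\langle v_i,I\rangle.$$
So we may take $q=8m^2$, which proves the first assertion. The second follows from (3), with $\theta$ in place of $\frac12$. ∎

## 9 Conclusion

For sign tests on a log-correlated Gaussian scene, the likelihood bound of Fleuret and Geman is the only obstruction to size at the level of exponents. Decomposable arrangements exist, and occur in typical scenes, up to the point where no set of pixels is likely enough to satisfy that bound. A deep hierarchy of correlated features is therefore not, by itself, evidence of an object. In the free field, local tests of intensity differences remove the effect, which supports the choice of features in [10].

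Our results are asymptotic, and the constants in the construction are too large to say anything numerical about small subimages. We have not shown that the bottom-up sampler of [10] finds the extremal arrangements. Nor have we treated non-Gaussian backgrounds with occlusion, where long contours may create decomposable structure among edge fragments as well.
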